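# Taming Rotary Attention: An Optimal Rescaling of Muon through Hilbert Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounding the Hilbert distance between attention distributions leads to a spectral constraint on the query–key product, provided the head has no rotary position embedding (RoPE). Most current language models use RoPE, and for them the product constraint does not bound Hilbert distance at all. We solve the resulting steepest descent problem as well as any efficient algorithm can. Over sequences of unrestricted length, the Hilbert geometry of a rotary head is equivalent, up to a universal constant, to a spectral geometry in which each rotary plane is rescaled. This leads to Rotary Muon, a pair of polar factors determined by two scalars per plane. For every RoPE base that is not a perfect power, it attains half of the optimal first-order decrease, for all weights, gradients and dimensions. No polynomial-time algorithm guarantees a larger fraction unless P = NP. Muon with a preconditioner chosen from the weights alone guarantees only an $O(1/\sqrt{d_h})$ fraction, where $d_h$ is the head dimension. For finite contexts, we prove nearly matching bounds on what separate query and key constraints can achieve.

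## 1 Introduction

A training step should change the function computed by each module by a controlled amount. For a linear layer, measuring this change by RMS gives a spectral norm and the Muon update (Jordan et al., 2024; Bernstein, 2025). Somasundaram et al. (2026) propose Hilbert distance as the corresponding measure for softmax modules. For the LM head, they obtain RowNorm with a sharp approximation guarantee. For attention, they obtain a spectral bound on the change in the query–key (QK) product, which is the constraint of Compositional Muon (Keigwin et al., 2026).

Their attention result excludes rotary position embeddings (Su et al., 2021), and the exclusion matters. A rotary head has a different QK product at every offset between query and key. One update must keep all of these products stable. The resulting norm on updates turns out to be NP-hard even to approximate closely. It is therefore unclear whether the Hilbert principle yields any usable optimizer for rotary attention.

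We show that it does, and we determine the best possible guarantee.

- **An update.** Up to a factor of two, the worst-case change of a rotary head over all rotation angles is a product of spectral norms, minimized over the symmetries of the head. Steepest descent in this geometry gives Rotary Muon. When the Hilbert budget applies at every sequence length, it attains $1/2$ of the optimal decrease for bases that are not perfect powers, such as $500{,}000$. It attains more than $0.46$ for powers of ten and at least $1/8$ for every integer base.
- **A matching barrier.** For every integer base, guaranteeing any fraction above $1/2$ is NP-hard.
- **Finite contexts.** At any context length, the planes that rotate fast enough can be handled by Rotary Muon. The loss is $O(\sqrt{\nu\log 2\nu})$, where $\nu$ is proportional to the number of frequencies per octave. A loss of order $\sqrt\nu$ is unavoidable when the query and key updates are constrained separately.

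Section 2 formulates the problem, and Section 3 identifies its geometry. Section 4 derives the update, and Section 5 shows that its guarantee is optimal. Section 6 treats finite contexts. The longer proofs are in the appendices.

## 2 Preliminaries on steepest descent

**Rotary attention.** A head has weights $Q,K\in\mathbb R^{d\times d_h}$ with $d_h=2m$. Their columns form $m$ pairs $Q_f,K_f\in\mathbb R^{d\times2}$, which we call planes. For an integer base $b\ge2$, plane $f$ has frequency $\theta_f=b^{-(f-1)/m}$. Query $i$ gives position $j\le i$ the score $h_i^\top M_{i-j}h_j/\sqrt{d_h}$, where

$$
M_t=QU_tK^\top,\qquad U_t=\bigoplus_{f=1}^m\begin{pmatrix}\cos\theta_ft&\sin\theta_ft\\-\sin\theta_ft&\cos\theta_ft\end{pmatrix}.
$$

An update $\Delta=(\Delta Q,\Delta K)$ changes $M_t$ to first order by $\Delta M_t=\Delta Q\,U_tK^\top+QU_t\Delta K^\top$.

**The steepest descent problem.** The Hilbert distance between $\mathrm{softmax}(z)$ and $\mathrm{softmax}(z+\Delta z)$ is $\max_{j,k}|\Delta z_j-\Delta z_k|$. For a context length $3\le T\le\infty$, define

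$$
\mathcal D_T(\Delta)=\frac12\sup_{\|h_\ell\|_2\le1}\ \sup_{j,k\le i\le T}\left|h_i^\top\Delta M_{i-j}h_j-h_i^\top\Delta M_{i-k}h_k\right|.
$$

Over hidden states of norm at most $R$, a first-order Hilbert budget $\varepsilon$ is the condition $\mathcal D_T(\Delta)\le\varepsilon\sqrt{d_h}/(2R^2)$. We set this radius to one, since updates scale linearly with it. For the gradient $G=(G_Q,G_K)$, the optimal decrease is

$$
\mathrm{OPT}_T=\sup\{-\langle G,\Delta\rangle_F:\ \mathcal D_T(\Delta)\le1\}. \tag{1}
$$

As in Somasundaram et al. (2026), the loss depends on the weights only through the attention probabilities. Without rotations, (1) is their problem.

Comparing a key at offset $t$ with a zero key gives the first inequality below, and the triangle inequality gives the second:

$$
\tfrac12\sup_{1\le t<T}\|\Delta M_t\|_{\rm op}\le\mathcal D_T(\Delta)\le\sup_{0\le t<T}\|\Delta M_t\|_{\rm op}. \tag{2}
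$$

For $T=\infty$ the second is an equality. Indeed, the rotations return arbitrarily close to any given $U_t$ at two distinct positive offsets, where we can place opposite keys.

**Complex coordinates.** Let $q_f=Q_f(1,\mathrm i)^\top\in\mathbb C^d$, and define $k_f,\Delta q_f,\Delta k_f$ in the same way. Then

$$
M_t=\operatorname{Re}\sum_fe^{\mathrm i\theta_ft}q_fk_f^*,\qquad \Delta M_t=\operatorname{Re}\sum_fe^{\mathrm i\theta_ft}A_f,\qquad A_f=\Delta q_fk_f^*+q_f\Delta k_f^*.
$$

The loss is therefore a function of the matrices $q_fk_f^*$. Conversely, every real-linear function of these matrices is an admissible loss once $T>2m$. This holds because the entries of $M_1,\dots,M_{2m}$ are scaled attention log-odds, and they determine the $q_fk_f^*$ through an invertible Vandermonde system.

### 2.1 Geometric mismatch between whitening and RoPE

**A two-dimensional example.** Take one plane and $K=\mathrm{diag}(1,\delta)$. Without RoPE, steepest descent in $Q$ whitens by the key and gives $\Delta Q=-OK^{-1}$ with $O$ orthogonal. This update satisfies $\|\Delta QK^\top\|_{\rm op}=1$. At offset one, however,

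$$
\|\Delta Q\,U_1K^\top\|_{\rm op}\ge\frac{\sin1}{\delta}.
$$

Whitening takes a large step where the key is small, and the rotation moves that step to where the key is large. The Hilbert budget can thus be exceeded by an arbitrary factor. Dividing a Muon step by $\|K\|_{\rm op}$ is safe, but Section 7 shows that it can forfeit most of the available decrease.

> *How much of the optimal decrease can an efficient update retain while respecting the Hilbert budget of a rotary head?*

## 3 Hilbert geometry of rotary attention

**Long contexts make the planes act independently.** If every plane could be rotated separately, the worst-case change would be

$$
\mathcal U(\Delta)=\max_{x,y\in\mathbb R^d,\ \|x\|_2=\|y\|_2=1}\ \sum_f|x^\top A_fy|.
$$

RoPE frequencies can be rationally dependent, but this costs only a constant. Write $b=b_0^e$, where $b_0$ is not a perfect power. Appendix A.1 proves

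$$
\chi\,\mathcal U\le\mathcal D_\infty\le\mathcal U,\qquad
\chi=\begin{cases}1&\text{if }\gcd(e,m)=1,\\ \cos(\pi/9)&\text{otherwise, if }b_0\ge10,\\ 1/4&\text{in all remaining cases.}\end{cases} \tag{3}
$$

**The symmetries of the head give spectral bounds.** Multiplying $q_f$ by a nonzero complex number and $k_f^*$ by its inverse leaves the head unchanged. Accordingly, for $c\in\mathbb C^m$, the update $\Delta^c=(\Delta Q^c,\Delta K^c)$ with complex columns

$$
\Delta q_f+c_fq_f,\qquad\Delta k_f-\bar c_fk_f
$$

has the same matrices $A_f$ and the same objective value as $\Delta$.

Call a nonnegative diagonal matrix a *plane scaling* if it is constant on each plane. Plane scalings commute with $U_t$. For invertible plane scalings $S_Q,S_K$, we therefore have

$$
\Delta M_t=\mathsf L\,(U_t\oplus U_t)\,\mathsf R^\top,\qquad \mathsf L=[\Delta Q^cS_Q^{-1},\ QS_K],\qquad\mathsf R=[KS_Q,\ \Delta K^cS_K^{-1}].
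$$

The best resulting bound is

$$
\mathcal N(\Delta)=\inf_{c,S_Q,S_K}\|\mathsf L\|_{\rm op}\|\mathsf R\|_{\rm op}.
$$

**Theorem 1 (Rescaling loses at most a factor of two).** *For all weights and updates,*

$$
\mathcal U(\Delta)\le\mathcal N(\Delta)\le2\,\mathcal U(\Delta). \tag{4}
$$

*The constant two is sharp.*

The proof rests on an exact dual formula. With $\|\cdot\|_*$ denoting the nuclear norm,

$$
\mathcal N(\Delta)=\max_{X,Y}\sum_f\|X^{1/2}A_fY^{1/2}\|_*, \tag{5}
$$

where $X,Y$ range over real positive semidefinite matrices of trace one. Gaussian hidden states with covariances $X$ and $Y$ then recover half of each term. Appendix A.2 proves both steps and the sharpness.

## 4 Rotary Muon

**Fixed scalings give a closed form.** Take plane scalings with $\|KS_Q\|_{\rm op}\le1$ and $\|QS_K\|_{\rm op}\le1$, and set

$$
P_Q=(I-QS_K^2Q^\top)^{1/2},\qquad P_K=(I-KS_Q^2K^\top)^{1/2}.
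$$

Let $\mathrm{polar}(\cdot)$ replace each nonzero singular value by one, as Muon does. Define

$$
\Delta Q=-P_Q\,\mathrm{polar}(P_QG_QS_Q)\,S_Q,\qquad\Delta K=-P_K\,\mathrm{polar}(P_KG_KS_K)\,S_K. \tag{6}
$$

The first-order decrease of this update is

$$
F(S_Q,S_K)=\|P_QG_QS_Q\|_*+\|P_KG_KS_K\|_*.
$$

*Rotary Muon* is (6) at scalings that maximize $F$. We write $F_\star$ for the maximum. It is attained, because each scalar is bounded unless its partner plane is zero. In that case the corresponding gradient block vanishes and the scalar is irrelevant.

**The best scalings solve a convex problem.** The standard semidefinite representation of the nuclear norm gives

$$
\|P_QG_QS_Q\|_*=\max\left\{\operatorname{tr}Z:\begin{pmatrix}I-QS_K^2Q^\top&Z\\Z^\top&G_QS_Q^2G_Q^\top\end{pmatrix}\succeq0\right\},
$$

and similarly for the key. Thus $F$ is concave in the $2m$ squared scalars and can be maximized to any accuracy in polynomial time. Restricting to the column spans of $[Q,G_Q]$ and $[K,G_K]$ leaves matrices of size $O(d_h)$.

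**Theorem 2 (Rotary Muon attains a constant fraction).** *The update (6) satisfies $\mathcal D_T\le1$ for every $T$, and*

$$
F_\star\ge\frac\chi2\,\mathrm{OPT}_\infty.
$$

*Proof.* Let $O_Q,O_K$ be the polar factors in (6). Then

$$
\Delta M_t=[-P_QO_Q,\ QS_K]\,(U_t\oplus U_t)\,[KS_Q,\ -P_KO_K]^\top.
$$

The first factor is a contraction because $P_QO_QO_Q^\top P_Q+QS_K^2Q^\top\preceq I$. The last is a contraction for the same reason. Feasibility follows from (2).

Now let $\Delta$ be any update with $\mathcal N(\Delta)<1$. Replacing $(S_Q,S_K)$ by $(\lambda S_Q,S_K/\lambda)$ replaces $(\mathsf L,\mathsf R)$ by $(\mathsf L/\lambda,\lambda\mathsf R)$. We can therefore choose $c,S_Q,S_K$ so that both $\mathsf L$ and $\mathsf R$ are contractions. These scalings are admissible in (6).

The inequality $\mathsf L\mathsf L^\top\preceq I$ reads $\Delta Q^cS_Q^{-2}(\Delta Q^c)^\top\preceq P_Q^2$. Hence $\Delta Q^c=P_QOS_Q$ for a contraction $O$, and

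$$
-\langle G_Q,\Delta Q^c\rangle_F\le\|P_QG_QS_Q\|_*.
$$

The same holds for the key. Since $\Delta$ and $\Delta^c$ have equal objective values, $-\langle G,\Delta\rangle_F\le F_\star$. Homogeneity and (4) now give, for every update,

$$
-\langle G,\Delta\rangle_F\le F_\star\,\mathcal N(\Delta)\le2F_\star\,\mathcal U(\Delta). \tag{7}
$$

Equation (3) completes the proof. ∎

**A cheaper version loses another factor of two.** Consider the uncoupled update

$$
\Delta Q=-\tfrac12\mathrm{polar}(G_QS_Q)S_Q,\qquad\Delta K=-\tfrac12\mathrm{polar}(G_KS_K)S_K, \tag{8}
$$

where each scaling maximizes its own term, $\|G_QS_Q\|_*$ or $\|G_KS_K\|_*$, under the same constraints. Each half is ordinary Muon in a rescaled parameterization of the head. The update is feasible by the triangle inequality. Its decrease is at least $F_\star/2$, because $P_Q,P_K\preceq I$.

Appendix A.3 finds these scalings to within any fixed factor using $O(\log^2d_h)$ multiplicative steps on $d_h\times d_h$ matrices. One may also double the better half of (8) and drop the other. This keeps the guarantee and removes the quadratic term $\Delta QU_t\Delta K^\top$, so the Hilbert budget then holds for the finite step.

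## 5 One half is optimal

**Theorem 3 (No efficient algorithm does better).** *Fix an integer base $b\ge2$ and a constant $\lambda>1/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given rational weights and an admissible rational gradient, always returns an update with $\mathcal D_\infty\le1$ and decrease at least $\lambda\,\mathrm{OPT}_\infty$.*

For every base that is not a perfect power, Theorems 2 and 3 place the threshold at exactly $1/2$.

**The source of the factor two.** For independent uniform sign vectors $\alpha,\beta,\gamma\in\{\pm1\}^n$ with entrywise product $\alpha\beta\gamma$, let

$$
\Psi(x,y)=\mathbb E\,\big|\langle\alpha,x\rangle\langle\beta,y\rangle+\langle\gamma,x\rangle\langle\alpha\beta\gamma,y\rangle\big|. \tag{9}
$$

The two products play the roles of the query and key terms of $A_f$. If $x=y$ is a coordinate vector, they reinforce each other and $\Psi=2$. If $x$ and $y$ are unit vectors with small entries, the four inner products are nearly independent Gaussians and $\Psi\approx1$. Appendix B builds a head for which it is NP-hard to tell whether hidden states can produce the first behavior. It then shows that a better update rule would answer this question.

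## 6 Finite contexts

Rotary Muon is feasible at every length. A competing update that only has to respect a fixed length $T$ has more freedom, which we now quantify. Let

$$
\nu=\max\{1,\,m/\ln b\},\qquad n_\nu=\lceil\nu\log_2(16\nu)\rceil.
$$

Consecutive frequencies have ratio at least $1+1/\nu$. Call a plane *fast* if $\theta_f\ge4000\,\nu m/T$, and *slow* otherwise. Unrotated coordinates, as in partial RoPE, may be present and count as slow.

Let $F_\star^{\rm fast}$ be the decrease of Rotary Muon on the fast planes. Let $\mathrm{OPT}_T^{\rm slow}$ be the optimum of (1) over updates of the slow planes alone.

**Theorem 4 (The cost of a finite context).**

(a) *For every $T\ge3$,*

$$
\mathrm{OPT}_T\le112\sqrt{n_\nu}\,\big(F_\star^{\rm fast}+\mathrm{OPT}_T^{\rm slow}\big).
$$

(b) *For every finite $T>2m$ and $d\ge2$, there are weights and a loss for which every update with $\mathcal D_T(\Delta Q,0)\le1$ and $\mathcal D_T(0,\Delta K)\le1$ has decrease at most $4\sqrt{2\ln(2T)/m}\ \mathrm{OPT}_T$, with $\mathrm{OPT}_T>0$.*

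By part (a), averaging Rotary Muon on the fast planes with an optimal slow update attains an $\Omega(1/\sqrt{\nu\log2\nu})$ fraction. When $4000\,\nu mb\le T\le b^{O(1)}$, every plane is fast, and part (b) gives an upper bound of $O(1/\sqrt\nu)$. The update (6) satisfies both constraints in part (b). In this range it is therefore optimal among separately constrained updates, up to a factor $O(\sqrt{\log2\nu})$.

**The fast planes cannot hide behind cancellation.** The main step is a scalar inequality, proved in Appendix C. For every $\phi(t)=a_0+\operatorname{Re}\sum_fa_fe^{\mathrm i\theta_ft}$, with $a_0\in\mathbb R$ and $a_f\in\mathbb C$,

$$
\sum_{f\ \rm fast}|a_f|\le28\sqrt{n_\nu}\,\max_{1\le t<T}|\phi(t)|. \tag{10}
$$

*Proof of (a).* Split a feasible update into its fast and slow parts. Apply (10) to $\phi(t)=x^\top\Delta M_ty$ for unit $x,y$. By (2), this gives $\mathcal U(\Delta^{\rm fast})\le56\sqrt{n_\nu}$. By (7), the fast part contributes at most $112\sqrt{n_\nu}F_\star^{\rm fast}$. Since $\mathcal D_T\le\mathcal U$, the slow part satisfies $\mathcal D_T(\Delta^{\rm slow})\le1+56\sqrt{n_\nu}$. It contributes at most this multiple of $\mathrm{OPT}_T^{\rm slow}$. ∎

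**Joint updates can exploit cancellation.** For the converse, we make large query and key changes cancel at every visible offset.

*Proof of (b).* The subgaussian maximal inequality gives signs $\epsilon_f$ with

$$
\max_{0\le t<T}\Big|\sum_f\epsilon_f\cos\theta_ft\Big|\le\Lambda:=\sqrt{2m\ln(2T)}.
$$

Set $(q_f,k_f)=(e_2,e_1)$ if $\epsilon_f=1$, and $(q_f,k_f)=(e_1,e_2)$ otherwise. For the loss $-\sum_f\epsilon_f\operatorname{Re}(q_fk_f^*)_{11}$, the decrease is

$$
\sum_f\epsilon_f\operatorname{Re}(A_f)_{11}=(\Delta QK^\top)_{11}-(Q\Delta K^\top)_{11}.
$$

Compare the self-attention score of the hidden state $e_1$ with the score of a zero key. Under the separate constraints, each term on the right then has modulus at most two, so the decrease is at most four.

Now take $\Delta q_f=e_1/\Lambda$ when $\epsilon_f=1$, and $\Delta k_f=-e_1/\Lambda$ otherwise, with all other columns zero. Then $A_f=\epsilon_fe_1e_1^\top/\Lambda$. This update is feasible by (2) and has decrease $m/\Lambda$. ∎

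## 7 Discussion

*Could the rescaling be computed from the weights alone?* Whitening and norm-based learning rates are computed in this way. We show that such rules cannot give a constant guarantee.

**Fixed preconditioners lose a factor $\sqrt m$.** Consider $\Delta Q=-\eta\,\mathrm{polar}(G_QP)P^\top$, where the invertible matrix $P$ depends only on the weights. The step size $\eta\ge0$ may be any feasible value.

Take $d\ge d_h$, $Q=0$, and $K_f=[e_1,e_2]$ for all $f$. Every $G_Q$ is then admissible, and $G_K=0$. Each $\Delta M_t$ has rank at most two, and the long-run average of $\|\Delta M_t\|_F^2$ is $\|\Delta Q\|_F^2$. Thus $\mathcal D_\infty\le1$ forces $\|\Delta Q\|_F\le\sqrt2$.

Let $j$ index the shortest row of $P$. If $G_Q$ has full column rank, the polar factor is an isometry, so column $j$ of $\Delta Q$ has norm at most $1/\sqrt m$. Let $G_Q$ tend to $e_1e_j^\top$ through such matrices. The decrease is at most $1/\sqrt m+o(1)$, whereas the feasible update $-e_1e_j^\top$ attains $1-o(1)$.

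**Shared weights keep the guarantee.** By (5), $\mathcal N$ is a seminorm, and (3) and (4) give $\mathcal D_\infty\le\mathcal N\le(2/\chi)\mathcal D_\infty$ for each head. Imposing $\mathcal N\le1$ on every head therefore gives a convex problem that retains the fraction $\chi/2$ when heads share weights, as in grouped-query attention. Its solution need not have the form (6).

**Limitations.** These results concern the worst-case first-order decrease of one step. We have run no experiments and make no claim about training speed. The sharp threshold applies when the budget covers all sequence lengths. The constants in Theorem 4 are large, so it describes scaling and gives no useful numerical bound at current model sizes. We give no closed form for the optimal slow update, and we do not treat query–key normalization.

## 8 Related work

**Optimizers for attention.** Assigning a geometry to each module follows the modular norm and Scion (Large et al., 2024; Pethick et al., 2025). The Hilbert formulation is due to Somasundaram et al. (2026), and the unrotated product problem to Keigwin et al. (2026). Anson and Aitchison (2025) divide query and key learning rates by the norm of the partner matrix, and note that their bound survives RoPE. Shirodkar (2026) builds preconditioners that respect the rotation symmetry of each plane. Zhao et al. (2026) damp updates according to rotary frequency. Our results compare an update with the optimum of the rotary problem itself.

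**Rescaling and Grothendieck inequalities.** The closest mathematical result is by Tselishchev (2025). He proves that a sum of rank-one operators that stays bounded under all changes of phase admits a bounded rescaled factorization. He also remarks that Gaussian test vectors improve his constant, and that his completely bounded estimate extends to any fixed rank with an unspecified constant. We take the use of random test vectors from his proof. Theorem 1 adds the sharp constant for rotary updates, and shows that the factorization can be realized through the existing weights $Q,K$. This second fact turns the inequality into an optimizer. Our scaling iteration is a nonlinear power method (Boyd, 1974), analyzed by averaging as in Cohen et al. (2019).

**Hardness and lacunary series.** Encoding smooth Label Cover (Khot, 2002) as a subspace is due to Guruswami et al. (2016). Briët et al. (2017) used it to obtain tight hardness for Grothendieck problems. Our bilinear objective requires soundness even for vectors concentrated on few vertices. We obtain this with a fortification step (Moshkovitz, 2014) and a spectral notion of soundness related to that of Dinur and Steurer (2014). Inequality (10) is a Sidon inequality on a finite window. Its proof combines Riesz products (Zygmund, 1959), an odd-part device in the spirit of Drury (1970), and a growth estimate of Turán type.

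## 9 Conclusion

Hilbert distance leads to a tractable optimizer for rotary attention. RoPE restricts the symmetries of a head to one complex scalar per plane, and optimizing over these symmetries captures its geometry up to a constant. For bases that are not perfect powers, the resulting Muon update retains half of the optimal decrease. No efficient method guarantees more unless P = NP.

### AI use statement

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified or independently refereed.

## References

- B. Anson and L. Aitchison. Controlling changes to attention logits. arXiv:2511.21377, 2025.
- S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- J. Bernstein. Deriving Muon. 2025.
- D. W. Boyd. The power method for $\ell^p$ norms. *Linear Algebra Appl.*, 1974.
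- J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.
- M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *COLT*, 2019.
- I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.
- S. W. Drury. Sur les ensembles de Sidon. *C. R. Acad. Sci. Paris*, 1970.
- U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
- V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 2016.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- Keigwin et al. Compositional Muon. 2026. As presented in Somasundaram et al. (2026), Section 5.
- S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS*, 2002.
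- T. Large et al. Scalable optimization in the modular norm. *NeurIPS*, 2024.
- D. Moshkovitz. Parallel repetition from fortification. *FOCS*, 2014.
- T. Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- T. P. Shirodkar. Dead-direction conditioners: Gauge-equivariant preconditioning for deep networks. arXiv:2606.29176, 2026.
- A. Somasundaram, C. Guille-Escuret, A. Moreno, Z. Liu, and E. Xing. Taming softmax at the limits of Muon: A unified approach through Hilbert geometry. arXiv:2610.17588, 2026.
- J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. arXiv:2104.09864, 2021.
- A. Tselishchev. Rescaling of unconditional Schauder frames in Hilbert spaces and completely bounded maps. arXiv:2508.02802, 2025.
- H. Zhao et al. One learning rate, many positional steps: Position-aware RoPE preconditioning. arXiv:2612.20186, 2026.
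- A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.

## A Proofs for the geometry and the update

### A.1 Independence of the rotary planes

This subsection proves (3). Since $\mathcal D_\infty=\sup_t\|\Delta M_t\|_{\rm op}$, the upper bound is immediate. For the lower bound, it suffices to show that

$$
\sup_{t\ge0}\operatorname{Re}\sum_fa_fe^{\mathrm i\theta_ft}\ge\chi\sum_f|a_f|\qquad\text{for all }a\in\mathbb C^m.
$$

**Separating the frequencies into chains.** Let $\alpha=b^{1/m}$ and $r=m/\gcd(e,m)$. Then $r$ is the least positive integer for which $n=\alpha^r$ is rational, and $n$ is an integer with $n\ge b_0$. The polynomial $x^r-n$ is irreducible over $\mathbb Q$, since a monic factor of degree $0<l<r$ would have a constant term of irrational modulus $\alpha^l$.

The algebraic numbers $\omega_j=\theta_m\alpha^j$, for $0\le j<r$, are therefore rationally independent. They remain so together with the transcendental number $2\pi$. By Kronecker's theorem, the vectors $(\omega_jt)_j$ for integers $t\ge0$ are dense modulo $2\pi$.

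The frequencies split into chains $\{\omega_j,n\omega_j,n^2\omega_j,\dots\}$ of length $\gcd(e,m)$. By density, we may maximize each chain separately. It remains to bound $\max_u\operatorname{Re}\sum_la_le^{\mathrm in^lu}$ from below.

**Bounding one chain.** A chain of length one gives $\chi=1$. For longer chains, take $l=0,1,\dots$ in turn and shift $u$ by at most $\pi/n^l$ to make term $l$ nonnegative. Later shifts change its phase by at most $\pi/(n-1)$. This gives $\chi=\cos(\pi/9)$ when $n\ge10$.

For any $n\ge2$, let $I$ be the even or the odd indices, whichever carries at least half of $\sum_l|a_l|$. Consider the nonnegative product $\prod_{l\in I}(1+\cos(n^lu+\arg a_l))$. A term in its expansion with largest index $l$ has frequency of modulus in $(\frac23n^l,\frac43n^l)$. This modulus equals $n^l$ only if no other index occurs. The product thus has mean one, and averaging the chain against it gives $\frac12\sum_{l\in I}|a_l|$. This proves $\chi=1/4$. ∎

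### A.2 The rescaling inequality

This subsection proves Theorem 1. We first treat a single plane, then derive the dual formula, and finally estimate it with Gaussian vectors.

**The symmetry computes a nuclear norm.** For complex vectors $u,q,v,k$,

$$
\min_{c\in\mathbb C}\big(\|u+cq\|\,\|k\|+\|q\|\,\|v-\bar ck\|\big)=\|uk^*+qv^*\|_*. \tag{11}
$$

This is immediate if $q$ or $k$ is zero. Otherwise, absorb their norms into $u,v,c$, so that $\|q\|=\|k\|=1$. Write $u=\alpha q+u_\perp$ and $v=\bar\beta k+v_\perp$, with $u_\perp\perp q$ and $v_\perp\perp k$. The nonzero singular values of $uk^*+qv^*$ are those of

$$
C=\begin{pmatrix}\alpha+\beta&\|v_\perp\|\\\|u_\perp\|&0\end{pmatrix}.
$$

Hence

$$
\|C\|_*^2=\|C\|_F^2+2|\det C|=|\alpha+\beta|^2+(\|u_\perp\|+\|v_\perp\|)^2.
$$

The expression minimized in (11) is the sum of the lengths of $(\alpha+c,\|u_\perp\|)$ and $(\beta-c,\|v_\perp\|)$. Their vector sum has length $\|C\|_*$, and a suitable $c$ makes them point in the same direction. This proves (11).

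**The exact dual.** Let $w_f,w'_f>0$ be the squared scalars of $S_Q,S_K$, and write $\|v\|_X^2=v^*Xv$. Balancing the two factors as in the proof of Theorem 2 shows that $\mathcal N=\inf\frac12(\|\mathsf L\|_{\rm op}^2+\|\mathsf R\|_{\rm op}^2)$. Thus

$$
\mathcal N=\inf_{c,w,w'}\max_{X,Y}\frac12\sum_f\left(\frac{\|\Delta q_f+c_fq_f\|_X^2}{w_f}+w_f\|k_f\|_Y^2+w'_f\|q_f\|_X^2+\frac{\|\Delta k_f-\bar c_fk_f\|_Y^2}{w'_f}\right).
$$

The sum is continuous, jointly convex in $(c,w,w')$, and linear in $(X,Y)$, which range over a compact convex set. Sion's minimax theorem lets us exchange the infimum and the maximum. Taking the infimum over $w_f,w_f'$ leaves the expression in (11), with the vectors multiplied by $X^{1/2}$ and $Y^{1/2}$. This proves (5). The choice $X=xx^\top$, $Y=yy^\top$ gives $\mathcal U\le\mathcal N$.

**Gaussian vectors recover half of the nuclear norm.** Let $C$ be a complex matrix of rank at most two, with singular values $\sigma_1\ge\sigma_2$. For independent real standard Gaussian vectors $g,g'$, we claim that

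$$
\mathbb E|g^\top Cg'|\ge\tfrac12\|C\|_*. \tag{12}
$$

The function $\Phi(\lambda)=\mathbb E(\sum_i\lambda_ig_i^2)^{1/2}$ is concave and symmetric on nonnegative vectors. For a complex vector $v$, we have $\mathbb E|v^\top g'|=\Phi(\lambda)$, where $\lambda$ is the spectrum of $\operatorname{Re}(vv^*)$. Since $\sum_i\lambda_i=\|v\|^2$, concavity gives $\mathbb E|v^\top g'|\ge\sqrt{2/\pi}\,\|v\|$.

Next, $\mathbb E\|C^\top g\|=\Phi(\lambda)$, where $\lambda$ is now the spectrum of $\operatorname{Re}(CC^*)$. It satisfies $0\le\lambda_i\le\sigma_1^2$ and $\sum_i\lambda_i=\sigma_1^2+\sigma_2^2$. The vertices of this polytope are the permutations of $(\sigma_1^2,\sigma_2^2,0,\dots)$. Therefore

$$
\mathbb E\|C^\top g\|\ge\mathbb E\|(\sigma_1g_1,\sigma_2g_2)\|\ge\frac{\sigma_1+\sigma_2}2\,\mathbb E\|(g_1,g_2)\|=\frac{\|C\|_*}2\sqrt{\frac\pi2}.
$$

The second inequality uses convexity and symmetry in $(\sigma_1,\sigma_2)$. Combining the two estimates proves (12).

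Now take $x=X^{1/2}g$ and $y=Y^{1/2}g'$. Since $\mathbb E\|x\|^2=\mathbb E\|y\|^2=1$,

$$
\tfrac12\sum_f\|X^{1/2}A_fY^{1/2}\|_*\le\mathbb E\sum_f|x^\top A_fy|\le\mathcal U\cdot\mathbb E\|x\|\,\mathbb E\|y\|\le\mathcal U.
$$

This proves (4).

**Sharpness.** Let all $q_f,k_f,\Delta q_f,\Delta k_f$ be independent real standard Gaussian vectors. As $m\to\infty$, the uniform law of large numbers gives $\mathcal U/m\to\mathbb E|g_1g_2+g_3g_4|=1$. Taking $X=Y=I/d$ in (5) gives $\liminf\mathcal N/m\ge\mathbb E\|A_1\|_*/d$. By the calculation for (11), this tends to two as $d\to\infty$. ∎

### A.3 Computing the scalings

We describe the query scaling in (8); the key scaling is symmetric. Discard the planes on which $G_Q$ vanishes. For $s\ge0$ with associated plane scaling $S$, let

$$
A(s)=\|G_QS\|_*,\qquad B(s)=\|KS\|_p,
$$

where $\|\cdot\|_p$ is the Schatten norm and $p\ge2$. Let $\alpha_f$ be the fraction of the trace of $H=(SG_Q^\top G_QS)^{1/2}$ that lies in plane $f$. Let $\beta_f$ be the corresponding fraction for $C^{p/2}$, where $C=SK^\top KS$. Start from $s_f=m^{-1/2}/\|K_f\|_p$ and iterate

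$$
s_f\leftarrow s_f\,(\alpha_f/\beta_f)^{1/p}.
$$

Among the first $N$ iterates, select the one with the largest ratio $\Gamma=A/B$, and normalize it so that $\|KS\|_{\rm op}=1$. We show that it attains at least $m^{-p/(4N)}d_h^{-1/p}$ of the optimum. Taking $p=\Theta(\tau^{-1}\log d_h)$ and $N=\Theta(\tau^{-2}\log^2d_h)$ makes this at least $1-\tau$.

*Proof.* Products of vectors are entrywise. For $r\ge0$ with plane scaling $D_r$, we have

$$
A(sr)^2\le A(s)^2\sum_f\alpha_fr_f^2,\qquad B(sr)^2\ge B(s)^2\sum_f\beta_fr_f^2,\qquad B(sr)^p\le B(s)^p\sum_f\beta_fr_f^p.
$$

The first is $\|HD_r\|_*\le\|H^{1/2}\|_F\|H^{1/2}D_r\|_F$. The second is Hölder's inequality for $C^{1/2}D_r^2C^{1/2}$ and $C^{p/2-1}$. The third is the Lieb–Thirring inequality $\operatorname{tr}(D_rCD_r)^{p/2}\le\operatorname{tr}(D_r^pC^{p/2})$.

Initially $B^2=\|\sum_fs_f^2K_fK_f^\top\|_{p/2}\le1$, and the third inequality shows that $B$ never increases. Hence $s_f\le1/\|K_f\|_p$ throughout. The product of $\alpha_f/\beta_f$ over $N$ steps is therefore at most $m^{p/2}$.

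At each iterate, define $v_f=s_f/(A\sqrt{\alpha_f})$ and $y_f=B\sqrt{\beta_f}/s_f$. The first two inequalities give $A(vz)\le\|z\|_2$ and $\|yz\|_2\le B(z)$ for all $z\ge0$. By convexity, the averages $\bar v,\bar y$ over the $N$ iterates satisfy the same bounds. The AM–GM inequality gives $\bar v_f\bar y_f\ge\Gamma^{-1}m^{-p/(4N)}$. Since $A$ is monotone,

$$
A(z)\le\Gamma m^{p/(4N)}A(\bar v\bar yz)\le\Gamma m^{p/(4N)}B(z).
$$

Finally, $\|KS\|_{\rm op}\le\|KS\|_p\le d_h^{1/p}\|KS\|_{\rm op}$. ∎

## B Hardness beyond one half

This appendix proves Theorem 3. We construct a subspace, turn it into a rotary head, and then reduce the estimation of $\mathcal U$ to steepest descent.

We use the Label Cover theorem (Arora et al., 1998; Raz, 1998; Feige, 1998). An instance is a biregular bipartite graph with a map $\pi_e:[n_0]\to[n_0]$ on each edge $e=(v,u)$. Labelings $a,a'$ of the two sides satisfy $e$ if $\pi_e(a(v))=a'(u)$. For every $\zeta_0>0$ there is an $n_0$ for which it is NP-hard to distinguish two cases. In the YES case, some labeling satisfies every edge. In the NO case, every labeling satisfies at most a $\zeta_0$ fraction.

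### B.1 A subspace with sparse or flat blocks

**Claim.** *For every $\epsilon>0$, there are a constant $n$ and a polynomial-time reduction producing a rational subspace $E\subseteq(\mathbb R^n)^V$ with the following properties. In the YES case, $E$ contains a vector all of whose blocks are coordinate vectors. In the NO case,*

$$
\sum_{v\in V}\|x_v\|_\infty^2\le36\epsilon^2\sum_{v\in V}\|x_v\|_2^2\qquad\text{for all }x\in E. \tag{13}
$$

**Strengthening soundness.** Replace the left vertices by $D$-tuples of left vertices, labeled by $D$-tuples of labels. To sample an edge from a uniform tuple, choose a uniform entry and one of its original edges. Completeness is preserved. So is the bound $\zeta_0$, as one sees by conditioning on the chosen index and the other entries.

In the NO case, all labelings and all nonnegative functions $\phi,\psi$ on the two sides now satisfy

$$
\mathbb E\big[\phi(v)\psi(u)\mathbf 1\{e\text{ satisfied}\}\big]\le\zeta\|\phi\|\|\psi\|,\qquad\zeta=2\zeta_0^{1/4}+D^{-1/2}. \tag{14}
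$$

The norms are $L^2$ norms under the edge distribution. To prove (14), normalize both to one and split $\psi$ according to whether it exceeds $\zeta_0^{-1/4}$. By Cauchy–Schwarz, the smaller values contribute at most $\zeta_0^{1/4}$. The remaining part has mean at most $\zeta_0^{1/4}$. Its conditional expectation given the tuple is an average of $D$ independent variables, each of variance at most one. This average has norm at most $\zeta_0^{1/4}+D^{-1/2}$, which proves (14). Choose $\zeta_0$ and $D$ so that $\zeta\le\epsilon^3$.

**Making collisions rare.** Next, let $V$ consist of $J$-tuples of the new left vertices. An edge chooses a uniform index $j$ and follows an edge from entry $j$. Its right endpoint records $j$, the neighbor reached, and the other $J-1$ entries. Its map projects label $j$ and keeps the other labels.

Completeness is again preserved. Inequality (14) persists, by conditioning on $j$ and the other entries and applying Cauchy–Schwarz. Every map is at most $t$-to-one, where $t=n_0^D$. Two distinct labels collide only if they differ solely in entry $j$. At each left vertex, this has probability at most $1/J$. Take $J\ge t^5/\epsilon^6$ and $n=t^J$.

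**Defining the subspace.** Write $(\pi_ex_v)(l)=\sum_{i:\pi_e(i)=l}x_v(i)$. Let $E$ consist of the vectors $x$ for which $\pi_ex_v$ depends only on the right endpoint $u$ of $e$, and call this common value $z_u$. A satisfying labeling gives the vector required in the YES case.

In the NO case, fix $x\in E$. Let $\phi(v)=\|x_v\|_2$ and $\psi(u)=\|z_u\|_\infty$, and let $a'(u)$ be a coordinate attaining $\psi(u)$. Call a coordinate of $x_v$ *heavy* if its modulus exceeds $\epsilon\phi(v)/t$. There are at most $t^2/\epsilon^2$ heavy coordinates. Call an edge *bad* if two of them collide. Given $v$, this has probability at most $t^4/(\epsilon^4J)\le\epsilon^2/t$.

On any other edge, each coordinate of $z_u$ consists of at most one heavy coordinate and a remainder of modulus at most $\epsilon\phi(v)$. Let $L_v$ list the at most $\epsilon^{-2}$ coordinates of modulus greater than $\epsilon\phi(v)$. On every edge,

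$$
\psi(u)\le\phi(v)\big(2\epsilon+\mathbf 1\{a'(u)\in\pi_e(L_v)\}+\sqrt t\,\mathbf 1\{e\text{ bad}\}\big).
$$

Multiply by $\psi(u)$ and average. Apply (14) once for each position in the lists, and Cauchy–Schwarz to the other terms. This gives $\|\psi\|\le4\epsilon\|\phi\|$. On every edge we also have

$$
\|x_v\|_\infty\le\psi(u)+\phi(v)\big(\epsilon+\mathbf 1\{e\text{ bad}\}\big).
$$

Taking $L^2$ norms proves (13), since $v$ is uniform. ∎

### B.2 From the subspace to a head

Fix $\eta>0$. We construct weights and an update $\Delta^0$ with $\mathcal U(\Delta^0)\ge2$ in the YES case and $\mathcal U(\Delta^0)\le1+\eta$ in the NO case.

Let $\Pi$ be the orthogonal projection onto $E$, and let $\iota_v$ embed $\mathbb R^n$ as block $v$. For each $v\in V$ and $\alpha,\beta,\gamma\in\{\pm1\}^n$, create a plane with

$$
q=\Pi\iota_v\gamma,\qquad k=\Pi\iota_v\beta,\qquad\Delta q=8^{-n}\Pi\iota_v\alpha,\qquad\Delta k=8^{-n}\Pi\iota_v(\alpha\beta\gamma).
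$$

Add zero planes until $m$ is coprime to the exponent of the base in (3). Then $\mathcal D_\infty=\mathcal U$. The instance is rational and has polynomial size. With $\Psi$ as in (9),

$$
\mathcal U(\Delta^0)=\max_{x,y\in E,\ \|x\|_2,\|y\|_2\le1}\ \sum_v\Psi(x_v,y_v).
$$

In the YES case, let $x=y$ be the normalized vector of coordinate blocks. The sum then equals two.

For the NO case, note that the signs $\alpha_i,\beta_i,\gamma_i,\alpha_i\beta_i\gamma_i$ are pairwise independent. For unit vectors $x,y\in\mathbb R^n$, the four inner products in (9) thus have identity covariance. The quantity inside the absolute value has $L^2$ norm at most two, so $\Psi\le2$.

As $\max(\|x\|_\infty,\|y\|_\infty)\to0$, the Lindeberg central limit theorem and this $L^2$ bound give $\Psi\to\mathbb E|g_1g_2+g_3g_4|=1$. Hence there is a $\tau>0$, depending only on $\eta$, such that $\Psi\le1+\eta/2$ whenever both vectors have entries of modulus at most $\tau$. Combining the two bounds gives, for arbitrary $x,y\in\mathbb R^n$,

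$$
\Psi(x,y)\le(1+\eta/2)\|x\|_2\|y\|_2+\tau^{-1}\big(\|x\|_\infty\|y\|_2+\|x\|_2\|y\|_\infty\big).
$$

Sum over the blocks and apply Cauchy–Schwarz and (13). We obtain $\mathcal U(\Delta^0)\le1+\eta/2+12\epsilon/\tau$. Choosing $\epsilon\le\tau\eta/24$ completes the construction.

### B.3 From the norm to steepest descent

Suppose an algorithm guarantees a fraction $\lambda\in(1/2,1]$. Choose a rational $\eta>0$ with $(1+\eta)^2\le2\lambda$, and take the head from Appendix B.2.

Identify an update with its tuple $A=(A_f)_f$, and use the real Frobenius inner product on tuples. Testing with coordinate vectors gives $\|A\|_F\le d\,\mathcal U(A)$, and Cauchy–Schwarz gives $\mathcal U(A)\le\sqrt m\|A\|_F$. Let $\mathcal B$ be the convex set of tuples of feasible updates. Let $z$ be the tuple of $\frac{1+\eta}2\Delta^0$.

In the NO case, $z\in\lambda\mathcal B$. In the YES case, $\mathcal U(z)\ge1+\eta$, so $z$ has distance at least $\eta/\sqrt m$ from $\mathcal B$.

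We distinguish these cases with the classical perceptron iteration. Start from $r_0=0$. At step $l$, run the algorithm on the gradient of the loss $-\langle r_l,(q_fk_f^*)_f\rangle$. Let $y_l\in\mathcal B$ be its output, and set $r_{l+1}=r_l+z-y_l$.

In the NO case,

$$
\langle r_l,y_l\rangle\ge\lambda\max_{y\in\mathcal B}\langle r_l,y\rangle\ge\langle r_l,z\rangle.
$$

Thus $\|r_{l+1}\|_F^2\le\|r_l\|_F^2+4d^2$, and $\|r_N\|_F\le2d\sqrt N$. In the YES case, the average of the $y_l$ lies in $\mathcal B$, so $\|r_N\|_F\ge N\eta/\sqrt m$.

To keep bit lengths polynomial, round each $r_l$ with error at most $1/N$. This changes each bound by at most one. Taking $N=O(d^2m/\eta^2)$ then decides the Label Cover instance in polynomial time. ∎

## C A Sidon inequality on a finite window

This appendix proves (10). The slow coefficients may be arbitrarily large compared with $\phi$. We therefore test $\phi$ against a signed measure whose Fourier transform vanishes at every slow frequency.

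Assume that some plane is fast, so that $T\ge4000m$. Translating time changes only the phases of the $a_f$. After translating and scaling, we may assume that $|\phi|\le1$ on the integers of $[-L,L]$, where $L=\lfloor(T-2)/2\rfloor\ge T/4$. Write $n=n_\nu$ and $N=2m+1$.

Let $\delta$ be the smallest fast frequency divided by $8\nu$. Then $\delta L\ge125m\ge11\pi N$. Each $\theta_f$ is at distance at least $\theta_f/(2\nu)$ from every other element of $\{0,\pm\theta_1,\dots,\pm\theta_m\}$. For a summable sequence $\mu$ on $\mathbb Z$, write $\hat\mu(\xi)=\sum_t\mu(t)e^{-\mathrm i\xi t}$, with $\xi\in[-\pi,\pi]$.

**Growth outside the window.** For $t>L$, let $h=\lfloor L/N\rfloor$ and write $t=t_0+kh$ with $0\le t_0<h$. Then $N\le k\le2Nt/L$. The sequence $y_l=\phi(t_0+lh)$ is a combination of $N$ exponentials $z_j^l$ with $|z_j|=1$. Its first $N$ terms have modulus at most one.

Define $y^{(0)}=y$ and $y^{(j)}_l=y^{(j-1)}_{l+1}-z_jy^{(j-1)}_l$. Then $y^{(N)}=0$, and $|y_0^{(j)}|\le2^j$ for $j<N$. Since $|y^{(j)}_{l+1}|\le|y^{(j)}_l|+|y^{(j+1)}_l|$, induction gives

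$$
|\phi(t)|=|y_k|\le\sum_{j<N}\binom kj2^j\le(2\mathrm ek/N)^N\le(11t/L)^N.
$$

Negative $t$ is symmetric. Thus both $|\phi|$ and $\phi^2$ are bounded on all of $\mathbb Z$ by $\Omega(t)=1+(11t/L)^{2N}$.

**A kernel that absorbs the growth.** On the circle, let $\psi(\xi)=\cos^N(\pi\xi/\delta)$ for $|\xi|\le\delta/2$, and let $\psi=0$ elsewhere. It has $N$ weak derivatives in $L^2$. Let $\kappa$ be the probability distribution on $\mathbb Z$ proportional to the squared moduli of its Fourier coefficients.

The transforms of $\kappa$ and $t^{2N}\kappa$ are multiples of the autocorrelations of $\psi$ and $\psi^{(N)}$. Both vanish for $|\xi|\ge\delta$. On its support, $\psi$ is a sum of orthogonal exponentials whose frequencies have modulus at most $\pi N/\delta$. Parseval's identity gives

$$
\sum_t\kappa(t)\Omega(t)\le1+\Big(\frac{11\pi N}{\delta L}\Big)^{2N}\le2. \tag{15}
$$

In $\ell^2(\kappa)$, each fast exponential is orthogonal to every other exponential in $\phi$. Bessel's inequality gives $\sum_{f\ \rm fast}|a_f/2|^2\le2$.

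Let $\Sigma_0$ be the sum of $|a_f|$ over the $n$ lowest fast frequencies, or over all of them if there are fewer. Then $\Sigma_0\le\sqrt{8n}$. It remains to bound the sum $\Sigma_1$ over the other fast frequencies, if there are any.

**Separated blocks.** Cut these frequencies into consecutive blocks of $n$, starting from the lowest. Keep every other block, choosing the parity that retains at least half of $\Sigma_1$. Call the kept blocks $B_1,\dots,B_J$, in increasing order of frequency, and let $\ell_j\le u_j$ be the extreme frequencies of $B_j$.

Since $(1+1/\nu)^n\ge16\nu$, we have $u_j\le\ell_{j+1}/(16\nu)$. For the same reason, every slow frequency is at most $\ell_1/(16\nu)$. Set

$$
g_j=\frac{\ell_j}{2\nu},\qquad w_0=\delta,\qquad w_j=w_{j-1}+u_j.
$$

Induction gives $w_{j-1}\le g_j/4$ and $w_j\le2u_j\le2$.

**The signed measure.** Let $\gamma=1/(4\sqrt n)$, and define

$$
P_j(t)=\gamma\sum_{f\in B_j}e^{\mathrm i(\theta_ft+\arg a_f)},\qquad Z_j=1+\gamma^2|B_j|\le\frac{17}{16}.
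$$

Write $|1\pm P_j|^2/Z_j=1\pm Y_j+X_j$. Here $Y_j=2\operatorname{Re}P_j/Z_j$, and $X_j$ collects the off-diagonal terms of $|P_j|^2/Z_j$. All frequencies of $X_j$ and $Y_j$ have modulus in $[g_j,u_j]$.

Let $E_j$ and $O_j$ be half the sum and half the difference of the two nonnegative sequences $\kappa\prod_{i\le j}(1\pm Y_i+X_i)$. Then $E_0=\kappa$, $O_0=0$, and

$$
E_j-E_{j-1}=X_jE_{j-1}+Y_jO_{j-1},\qquad O_j-O_{j-1}=X_jO_{j-1}+Y_jE_{j-1}.
$$

Every nonconstant term of either product has frequency of modulus between $\delta$ and $2$. Such terms sum to zero against $\kappa\Omega$. Since $|O_J|\le E_J$, equation (15) gives

$$
\sum_t|O_J(t)\phi(t)|\le\sum_tE_J(t)\Omega(t)=\sum_t\kappa(t)\Omega(t)\le2. \tag{16}
$$

**Its Fourier transform.** By induction, $\hat E_j$ and $\hat O_j$ are supported in $[-w_j,w_j]$. Their increments at step $j$ are supported where $\frac34g_j\le|\xi|\le w_j$, which is disjoint from the earlier supports. In particular, $\hat E_j(0)=1$, and $\hat O_J$ vanishes at zero and at every slow frequency.

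An interval of length $2w_{j-1}$ contains at most one frequency of $Y_j$. It contains at most $n$ of the differences occurring in $X_j$, counted with multiplicity. Consider a transform supported in $[-w_{j-1},w_{j-1}]$. Multiplying the sequence by $Y_j$ scales the supremum of this transform by at most $\gamma$. Multiplying by $X_j$ scales it by at most $n\gamma^2=1/16$. Using the disjoint supports, induction gives $|\hat E_j|\le1$ and $|\hat O_j|\le2\gamma$.

At a fast frequency $\theta_f$, at most one increment of $\hat O$ is nonzero. Its term $X_jO_{j-1}$ contributes at most $\gamma/8$ in modulus. The term $Y_jE_{j-1}$ contributes $\gamma e^{\mathrm i\arg a_f}/Z_j$ if $f\in B_j$, and zero otherwise. Consequently,

$$
\sum_tO_J(t)\phi(t)=\operatorname{Re}\sum_fa_f\overline{\hat O_J(\theta_f)}\ge\gamma\Big(\frac8{17}\Sigma_1-\frac{\Sigma_0+\Sigma_1}8\Big)\ge\gamma\Big(\frac{\Sigma_1}3-\frac{\Sigma_0}8\Big).
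$$

Comparing with (16) gives $\Sigma_1\le24\sqrt n+\frac38\Sigma_0$. Since $\Sigma_0\le\sqrt{8n}$, we conclude that $\Sigma_0+\Sigma_1\le28\sqrt n$. ∎
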